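\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Strong Equilibria Exist for Patient Players in Repeated Power Control
and Other Monotone Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple access channels are considered in which selfish transmitters maximize
their energy efficiency over many stages, observe the total received power,
and may collude. A coalition can then move power between its members
unnoticed. It is shown that, for fixed channel gains and sufficiently patient
transmitters, an exact strong equilibrium nevertheless exists: no coalition has
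a deviation that benefits all its members. No concavity, symmetry or side
payment is needed. The result covers every game with compact action sets and
continuous utilities that depend on the own action and the sum of the others,
provided utilities fall with that sum (strictly where positive), inactivity
yields zero, and acting alone can be profitable. Cournot oligopoly with
capacities and arbitrary continuous costs is an example. The key step is that
such games always have a nonempty $\beta$-core. The utilities of pure strong
equilibria are characterized up to boundary cases, and can form a smaller set
than under perfect monitoring. Under any stationary ergodic fading with finite
mean, individual channel knowledge and cost-free pilots yield approximate strong
equilibria that approach the centralized Pareto frontier. Without the
aggregative structure, strong equilibria can fail to exist.
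\end{abstract}

\section{Introduction}

Battery-powered terminals that share a band have to balance throughput against
energy. Goodman and Mandayam \cite{GM} measure this balance in delivered bits
per Joule, and model power control (PC) on a multiple access channel (MAC) as a
one-shot game. Its Nash equilibrium is inefficient. Le Treust and Lasaulce
\cite{LL} showed that repeating the game supports a better operating point with
very little information: a transmitter needs its individual channel state
information (CSI) and the total received power. The equilibrium utilities under
finite-state fading were then described in \cite{LLD,MLLK}, assuming global CSI.

These works share one restriction: only one transmitter deviates at a time.
Terminals that belong to the same operator, or run the same firmware, can
deviate together. As observed in \cite[Sec.~IV-B, Comment 3]{LL}, this can
defeat a detection rule based on the total power. The remedy named there, and
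left open, is Aumann's strong equilibrium \cite{Au59}.

Two obstacles stand in the way. The first is monitoring. The theory of strong
equilibria in repeated games \cite{Au59,Ru,Ho} assumes that actions are
observed, whereas a coalition that keeps its total power fixed is invisible.
(Ali and Liu \cite{AL} study a different notion, in which a coalition forms for
a single stage and is identified.) The second obstacle is existence. Even with
observed actions, a strong equilibrium requires a point of the $\beta$-core
\cite{Au59,Au61}, and this core can be empty. The general existence theorems
for cores of strategic games rest on convexity. Scarf \cite{Sc} requires
utilities that are quasi-concave in the whole action profile, Zhao \cite{Zh}
requires concave profits, and \cite{NPT} treats linear oligopolies. Energy
efficiency has none of these properties. For the MAC, a core with jamming
outsiders was studied in \cite{LA}, but for Shannon rates. Masuzawa \cite{Ma}
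needs no convexity, only monotone externalities. His theorem, however, concerns
pure action profiles, while a coalition in a repeated game can time-share. We
show that monotone externalities alone are not enough once it can.

The contributions of this paper are the following. First, we prove that every
aggregative game with continuous utilities, compact action sets and a monotone
externality has a nonempty transferable-utility $\beta$-core
(Proposition~\ref{prop:bal}). To our knowledge, this is the first such result
with no assumption on how a utility depends on the player's own action. Second,
and this is the main result, we prove that the discounted game has an exact
strong equilibrium when players are patient and only the aggregate is observed
(Theorem~\ref{th:main}). This needs two more mild assumptions, an opt-out action
and strict monotonicity, which the PC game satisfies. After any history, the
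equilibrium still resists every coalition other than the set of all players.
Third, we give a condition on the utilities of pure strong equilibria that is
necessary, and whose strict form is sufficient for patient players
(Theorem~\ref{th:char}). It shows that invisible exchanges of power act as side
payments. Fourth, we show that exact strong equilibria still exist when each
player observes only his own utility (Theorem~\ref{th:own}). Last, we treat
arbitrarily correlated ergodic fading with finite mean, for approximate
equilibria and with cost-free pilots (Theorem~\ref{th:fad}). Observations are
noiseless throughout.

Sec.~\ref{sec:model} describes the one-shot game and its coalitional form, and
Sec.~\ref{sec:rg} the repeated game. The results are stated in
Sec.~\ref{sec:eq} and illustrated on a solvable case in Sec.~\ref{sec:num}.
Sec.~\ref{sec:concl} concludes. The proofs are in the appendices.

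\section{System model}\label{sec:model}

\subsection{Signal model}

A set $\K=\{1,\dots,K\}$ of $K\ge2$ transmitters sends to one receiver, which
treats interference as noise. Transmitter $i$ has power gain $\eta_i>0$, rate
$R_i>0$ and transmit power $p_i\in[0,P_i^{\max}]$. The noise variance is
$\sigma^2>0$. The energy efficiency of $i$ is
\begin{equation}\label{eq:ee}
u_i=\frac{R_if_i(\mathrm{SINR}_i)}{p_i},\qquad
\mathrm{SINR}_i=\frac{\eta_ip_i}{\sigma^2+\sum_{j\ne i}\eta_jp_j},
\end{equation}
with $u_i=0$ if $p_i=0$. The success rate $f_i:[0,\infty)\to[0,1]$ is continuous
and strictly increasing, and $f_i(x)/x\to0$ as $x\to0$. The two functions used
in \cite{LL}, $(1-e^{-x})^M$ with $M\ge2$ and $e^{-c/x}$, qualify. We do not
assume that $f_i$ is sigmoidal or that $P_i^{\max}$ is large. The gains are
fixed and known, except in Sec.~\ref{sec:fad}.

\subsection{Review of the one-shot power control game}

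As in \cite{LL}, take the received power $a_i=\eta_ip_i$ as the action. The game
then belongs to the following class.

\begin{definition}[Aggregative game]
Player $i$ chooses $a_i$ in a compact set $A_i\subset[0,m_i]$ that contains $0$
and $m_i>0$. Put $A=\prod_iA_i$, $m=(m_1,\dots,m_K)$ and
$\omega(a)=\sigma^2+\sum_ja_j$, where $\sigma^2\ge0$. The utilities are
\[
u_i(a)=\varphi_i\big(a_i,\ \omega(a)-a_i\big),
\]
where $\varphi_i:A_i\times[\sigma^2,\infty)\to\R$ is continuous.
\end{definition}

We use three assumptions, each made for all $i$.
\begin{itemize}
\item[(H1)] $\varphi_i(x,I)$ is nonincreasing in $I$.
\item[(H2)] $\varphi_i(0,I)=0$ for all $I$, and $\varphi_i(x,\sigma^2)>0$ for
some $x\in A_i$.
\item[(H3)] If $\varphi_i(x,I)>0$ and $\sigma^2\le I'<I$, then
$\varphi_i(x,I')>\varphi_i(x,I)$.
\end{itemize}
They hold for (\ref{eq:ee}), where $\varphi_i(x,I)=R_i\eta_if_i(x/I)/x$ and
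$m_i=\eta_iP_i^{\max}$. They remain true with quantized powers or with a circuit
power in the denominator. They also hold for Cournot oligopoly, where
$\sigma^2=0$ and $\varphi_i(x,I)=xD(x+I)-C_i(x)$. Here the inverse demand
$D\ge0$ is continuous, nonincreasing and strictly decreasing where positive, the
costs $C_i\ge0$ are continuous with $C_i(0)=0$, and each firm can make a profit
as a monopolist.

\subsection{Review of the coalitional game}

A coalition is a nonempty set $S\subset\K$. It is \emph{proper} if $S\ne\K$. For
weights $\mu\in\R_+^K$ write $\ip{\mu}{v}_S=\sum_{i\in S}\mu_iv_i$, and define
\[
W_S(\mu)=\max_{a_S}\ \ip{\mu}{u(a_S,m_{-S})}_S .
\]
By (H1), full power is the worst that outsiders can do to $S$, whatever $S$
plays. Thus $W_S(\mu)$ is both the $\alpha$-value and the $\beta$-value of $S$
when utility is transferable at the rates $\mu$. Let $F$ be the convex hull of
$u(A)$, and let $\Delta(S)$ be the set of probability vectors supported on $S$.

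\begin{definition}[Inner core; see \cite{Qin}]\label{def:inner}
A vector $v\in F$ is in the \emph{inner core} if some $\mu\in\Delta(\K)$ with
positive coordinates satisfies $\ip{\mu}{v}_S\ge W_S(\mu)$ for every coalition
$S$. It is in the \emph{strict} inner core if the inequality is strict for every
proper $S$.
\end{definition}

The case $S=\K$ makes $v$ Pareto-optimal in $F$. Since $v\in F$, it is reached
by time-sharing alone, without any transfer.

\section{Moving from individual to coalitional deviations}\label{sec:rg}

\subsection{Strategic information assumptions}

Unless stated otherwise, a player observes only his own action and the public
signal $\omega(a)$ after each stage. An active transmitter can compute this
signal from his SINR \cite{LL}. If the members of $S$ change their actions but
keep $\sum_{i\in S}a_i$ fixed, the signal does not move. We call such a change a
\emph{reallocation}. It cannot be detected, but it also leaves the utility of
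every outsider unchanged.

\subsection{Repeated game formulation with coalitions}

A strategy maps the past observations of a player to an action. Equilibrium
strategies are pure, as in \cite{LL}. A strategy is \emph{public} if it depends
only on past public signals. The utility of $i$ is
$\frac1T\sum_{t=1}^Tu_i(a(t))$ in the finitely repeated game (FRG) and
$\sum_{t\ge1}\lambda(1-\lambda)^{t-1}u_i(a(t))$ in the discounted repeated game
(DRG). Patient players have a small $\lambda\in(0,1)$.

\begin{definition}[Strong equilibrium]
A \emph{deviation} by $S$ is any joint plan for the whole game, in which the
members may pool their observations and randomize jointly. Outsiders keep their
strategies. A strategy profile is an \emph{$\varepsilon$-strong equilibrium} if
no coalition has a deviation that raises the expected utility of each of its
members by more than $\varepsilon$. It is a \emph{strong equilibrium} if this
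holds with $\varepsilon=0$.
\end{definition}

\section{Equilibrium analysis of the repeated game with coalitions}\label{sec:eq}

\subsection{An operating point that no coalition can block}

\begin{proposition}[Nonempty core]\label{prop:bal}
Assume only (H1). For every $\mu\in\R_+^K$ there is $x\in\R^K$ with
$\sum_{i\in\K}x_i=W_\K(\mu)$ and $\sum_{i\in S}x_i\ge W_S(\mu)$ for all $S$.
\end{proposition}

With equal weights, this says that the transferable-utility $\beta$-core is
nonempty. The proof (App.~\ref{app:bal}) treats a low value of $\omega$ as a
public good. A coalition that lowers $\omega$ pays for it alone, yet everybody
benefits. Among a balanced family of coalitions, the network can therefore copy
those that reach the lowest values and drop the others. The idea is related to
the core of an economy with one public good \cite{Ch}. The difference is that
both the cost of lowering $\omega$ and who bears it depend here on $\omega$ in
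an arbitrary way.

An exact equilibrium needs strict inequalities and no transfers. Both come from
analyzing the case of equality (App.~\ref{app:strict}).

\begin{theorem}[Strict inner core]\label{th:inner}
Assume (H1)--(H3). At least one of the following holds.
\begin{itemize}
\item[(a)] The profile $m$ maximizes $\ip{\mu}{u(\cdot)}_\K$ for some positive
weights $\mu$, and $u(m)$ is in the inner core with these weights.
\item[(b)] The strict inner core is nonempty.
\end{itemize}
\end{theorem}

In case (a) it is already efficient for everybody to use full power.

\subsection{Equilibrium strategies of the repeated game}

\begin{theorem}[Existence of strong equilibria]\label{th:main}
Assume (H1)--(H3). There are $\lambda_0>0$ and $C<\infty$, depending on the
game, such that for every $\lambda\le\lambda_0$ the DRG has a strong equilibrium
in pure public strategies. Moreover, after every history, no proper coalition
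has a deviation that benefits all its members, and $\K$ has none that gives each
member more than $C\lambda$.
\end{theorem}

To describe which utilities arise, consider lotteries $\pi$ on $A$ with finite
support, and write $u(\pi)$ for the expected utility vector.

\begin{definition}[Stable lottery]
A lottery $\pi$ is \emph{stable} if each coalition $S$ has weights
$\mu^S\in\Delta(S)$ such that:
\begin{itemize}
\item[(S1)] at no profile in the support of $\pi$ does a reallocation within $S$
increase $\ip{\mu^S}{u}_S$;
\item[(S2)] $\ip{\mu^S}{u(\pi)}_S\ge W_S(\mu^S)$.
\end{itemize}
It is \emph{strictly stable} if (S2) is strict for every proper $S$.
\end{definition}

For a strictly stable $\pi$, let $n$ be the size of its support and $\pi_{\min}$
its smallest positive probability. Let $\gamma>0$ be the smallest slack in (S2)
over proper coalitions, and put $\bar u=\max_{i,a}|u_i(a)|$.

\begin{theorem}[Strong equilibrium utilities]\label{th:char}
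Assume (H1).
\begin{itemize}
\item[(i)] For every $\lambda$, the utility vector of a pure strong equilibrium
of the DRG equals $u(\pi)$ for some stable $\pi$.
\item[(ii)] Let $\pi$ be strictly stable, and suppose that
\begin{equation}\label{eq:lam}
\lambda\le\min\Big\{\frac{\pi_{\min}}2,\ \frac{\gamma}{2\bar uL}\Big\},
\qquad\text{where }L=\Big\lceil\frac{(16n+8)\bar u}{\gamma}\Big\rceil .
\end{equation}
Then $u(\pi)$ is the utility vector of a strong equilibrium with the properties
in Theorem~\ref{th:main}, with $C=2\bar uL$.
\end{itemize}
\end{theorem}

The public signal is in fact not needed for existence, if one gives up the
statement about all histories.

\begin{theorem}[No public signal]\label{th:own}
Let $u:A\to\R^K$ be any continuous utility function, for instance that of an
interference channel, and define $W_S$ as above. Suppose that each player
observes only his own action and his own stage utility. Every point of the
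strict inner core is the utility vector of a pure strong equilibrium of the DRG
for all small $\lambda$. In particular, under (H1)--(H3), a strong equilibrium
exists with this information for all small $\lambda$.
\end{theorem}

The next result shows that two natural strengthenings of Theorem~\ref{th:main}
are false.

\begin{proposition}[Two limits]\label{prop:limits}
\begin{itemize}
\item[(i)] There is a three-player game with $A_i=\{0,1,2\}$, in which inactivity
yields zero and each $u_i$ is nonincreasing in the actions of the others, whose
DRG has no $\varepsilon$-strong equilibrium for $\varepsilon<1/20$. This holds
for every $\lambda$ and every monitoring structure.
\item[(ii)] Consider (\ref{eq:ee}) with $f_i(x)=e^{-c/x}$, $c\ge1$,
$m_i\ge c\sigma^2$ and $K>e^c$. For no $\lambda$ is a pure strategy profile a
strong equilibrium after every history, even if all actions are observed.
\end{itemize}
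\end{proposition}

The proofs are in App.~\ref{app:rg}, \ref{app:own} and \ref{app:ex}.

\noindent$\square$ Comment 1 (The strategies). In Theorem~\ref{th:char}(ii) the
players follow a deterministic schedule with discounted frequencies $\pi$. After
any unexpected signal they all use full power for $L$ stages, and then restart.
This is the mutual punishment of \cite{FM86}. Nobody has to identify the
deviators. The punishment itself is easy to monitor, since $m$ is the only
profile that produces the signal $\omega(m)$.

\noindent$\square$ Comment 2 (Invisible deviations). At a point of the inner core
the schedule maximizes $\ip{\mu}{u}_\K$. A reallocation does not affect
outsiders, so it cannot raise the weighted utility of the coalition. The
deviations that escape detection in \cite{LL} therefore need not be detected.

\noindent$\square$ Comment 3 (The price of observing only the sum). If all
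actions are observed, (S1) can be dropped from Theorem~\ref{th:char}(ii), since
every deviation then triggers the punishment. With the aggregate signal, the
same weights must satisfy both (S1) and (S2). The reason is that a member who
gains from openly leaving the agreement can compensate his partners by secret
reallocations. Sec.~\ref{sec:num} shows that this removes equilibrium utilities.
Secret monetary transfers play a similar role in \cite{AL}.

\noindent$\square$ Comment 4 (Sharpness). By Proposition~\ref{prop:limits}(i),
it matters that all players suffer from the same one-dimensional quantity. The
gap $1/20$ makes the example robust to small changes of the utilities. By
Proposition~\ref{prop:limits}(ii), the term $C\lambda$ cannot be replaced by
zero, so strong perfection in the sense of Rubinstein \cite{Ru} is out of reach
in general.

\subsection{Fading channels with individual CSI}\label{sec:fad}

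Let the gain vector $\eta(t)\in(0,\infty)^K$ of block $t$ form a stationary
ergodic process with a known law and finite means. Any dependence across users
and time is allowed, and so is an unbounded dynamic range, as in Rayleigh
fading. Transmitter $i$ observes only $\eta_i(t)$, his own powers and the public
signal. A block consists of $K$ pilot symbols followed by one data stage, and
the public signal is observed after each of them. Only the data stage enters the
utility (\ref{eq:ee}). The pilot powers used below can be arbitrarily small.

Let $W_S(\mu;\eta)$ be the value of $S$ for the gains $\eta$, and put
$\overline W_S(\mu)=\E W_S(\mu;\eta)$. Let $\overline F$ be the closed convex
hull of the vectors $\E u(p(\eta);\eta)$, where $p(\cdot)$ ranges over measurable
power policies with \emph{global} CSI. The \emph{averaged inner core} is given
by Definition~\ref{def:inner} with $\overline F$ and $\overline W_S$. Its points
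lie on the Pareto frontier of a centralized controller.

\begin{theorem}[Ergodic fading]\label{th:fad}
In this model the averaged inner core is nonempty. For each of its points $v$,
there is one pure strategy profile with the following property. For every
$\varepsilon>0$, it is an $\varepsilon$-strong equilibrium with utilities within
$\varepsilon$ of $v$, in the FRG for all large $T$ and in the DRG for all small
$\lambda$. This holds even if the colluders tamper with all the pilots and know
all the gains in advance.
\end{theorem}

\noindent$\square$ Comment 5 (No test of the channel reports). In the proof
(App.~\ref{app:fad}) nobody checks whether the pilots are truthful. Each
transmitter only reviews his own utility, in the manner of \cite{Ra}, and jams
if it falls short. This is why correlation causes no difficulty. The principle of
defeating collusion by protecting each participant's utility also appears, for
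mechanisms with money, in \cite{CLRT}.

\section{Numerical results}\label{sec:num}

We take $f_i(x)=e^{-c/x}$ and $m_i\ge c\sigma^2$, and divide each utility by its
single-user maximum. This gives
$\varphi_i(x,I)=ec\sigma^2e^{-cI/x}/x$. All the numbers below come from closed
formulas. For $i\in S$ put
\[
b_i(S)=\max_{0\le x\le m_i}\varphi_i\Big(x,\ \sigma^2+\sum_{j\notin S}m_j\Big).
\]

\begin{proposition}[An explicit region]\label{prop:tdma}
Let $c\ge1$. For every $\lambda$, the utilities of the pure strong equilibria of
the DRG lie in the nonempty polytope
\[
\mathcal P=\Big\{v:\ \sum_{i\in\K}v_i=1,\quad
\sum_{i\in S}v_i\ge\max_{i\in S}b_i(S)\ \text{ for all }S\Big\}.
\]
Their set converges to $\mathcal P$ in the Hausdorff distance as $\lambda\to0$.
\end{proposition}

\noindent$\star$ Take $c=\sigma^2=1$ and $m=(1,2,1)$. The values $b_i(S)$ are:
\begin{center}
\begin{tabular}{c|cccccc}
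$S$ & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{2,3\}$ & $\{1,3\}$\\ \hline
$(b_i(S))_{i\in S}$ & $e^{-3}$ & $\frac12e^{-1/2}$ & $e^{-3}$ &
$(e^{-1},\frac12)$ & $(\frac12,e^{-1})$ & $(e^{-2},e^{-2})$
\end{tabular}
\end{center}
Consider time division with the shares $v=(0.15,\,0.32,\,0.53)$. Every proper
$S$ satisfies $\sum_{i\in S}v_i/b_i(S)>1$; the tightest case is $\{1,2\}$, with
$1.048$. By (\ref{eq:share}) in App.~\ref{app:ex}, (S2) then holds strictly with
$\mu_i^S$ proportional to $1/b_i(S)$. So $v$ is a strong equilibrium utility for
small $\lambda$ when all actions are observed (Comment 3).

With the aggregate signal it is not, because $v_1+v_2<1/2$. Users 1 and 2 can
deviate as follows. With probability $0.6$, user 1 stays silent and user 2 uses
full power forever. With probability $0.4$, they keep the schedule but secretly
give each of their slots to user 1 with probability $0.85$, and to user 2
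otherwise. They obtain at least $0.159$ and $0.328$.

\noindent$\star$ For any $c>0$, the equal-SINR operating point of \cite{LL} has
SINR $c/(1+(K-1)c)$. When it is feasible, it gives each user the normalized
utility $e^{-(K-1)c}$. Equal time division gives $1/K$. Hence that point is not
the outcome of a strong equilibrium when $c>\ln K/(K-1)$. For $K=2$ and
$\ln2<c<1$, this happens within the non-saturated regime studied in \cite{LL}.

\section{Conclusion}\label{sec:concl}

On a MAC with fixed gains, patient transmitters can always agree on a power
schedule that no coalition wants to break, even though the total received power
hides many joint deviations. Two features of the MAC account for this. All users
suffer from the same scalar, which makes the core nonempty without any
concavity. This scalar is also what they observe, which makes invisible
deviations harmless to outsiders. The same conclusion holds for any aggregative
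game that satisfies (H1)--(H3). Several questions remain open. We do not know
which stable but not strictly stable lotteries give exact equilibria. The fading
result is approximate and relies on pilots, and noisy signals are not covered.
Finally, Theorem~\ref{th:own} applies to interference channels, but gives
existence there only when the strict inner core is nonempty.

\appendices

\section{Proof of Proposition \ref{prop:bal}}\label{app:bal}

Fix $\mu$ and write $W_S$ for $W_S(\mu)$. A \emph{balanced family} is a set $\B$
of proper coalitions with weights $\delta_S>0$ such that
$\sum_{S\in\B:\,i\in S}\delta_S=1$ for all $i$. By the Bondareva--Shapley theorem
\cite{Bo,Sh67}, the required $x$ exists if and only if
$\sum_{S\in\B}\delta_SW_S\le W_\K$ for every balanced family. Fix such a family.
Its total weight exceeds $1$, since its coalitions are proper.

For $x\in A_i$ and any \emph{level} $\omega\ge\sigma^2$, put
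\[
U_i(x,\omega)=\mu_i\varphi_i\big(x,\max\{\omega-x,\sigma^2\}\big),\qquad
\psi_i(\omega)=\max_{x\in A_i}U_i(x,\omega).
\]
Both functions are nonincreasing in $\omega$, and
$U_i(a_i,\omega(a))=\mu_iu_i(a)$. Call a maximizer $x$ a \emph{favorite} of $i$
at level $\omega$.

For $S\in\B$, let $a^S$ be a profile that attains $W_S$, with the outsiders at
$m$, and let $\omega_S=\omega(a^S)$. Then
\[
W_S=\sum_{i\in S}\psi_i(\omega_S)-c_S,\qquad\text{where }
c_S=\sum_{i\in S}\big[\psi_i(\omega_S)-U_i(a_i^S,\omega_S)\big]\ge0 .
\]
Form $d^S$ from $a^S$ by giving each outsider any favorite at level $\omega_S$.
The outsiders were at full power, so $\omega(d^S)\le\omega_S$. Hence
\begin{equation}\label{eq:one}
W_\K\ \ge\ \sum_{i\in\K}U_i\big(d_i^S,\omega(d^S)\big)\ \ge\
\sum_{i\in\K}U_i(d_i^S,\omega_S)\ =\ \sum_{i\in\K}\psi_i(\omega_S)-c_S .
\end{equation}

Now keep one unit of weight, taken from the lowest levels. That is, choose
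$\omega^*\in\{\omega_S:S\in\B\}$ and $\theta\in(0,1]$ so that the numbers
\[
\nu_S=\begin{cases}\delta_S&\text{if }\omega_S<\omega^*,\\
\theta\delta_S&\text{if }\omega_S=\omega^*,\\
0&\text{if }\omega_S>\omega^*\end{cases}
\]
sum to $1$. For each $i$, the numbers $\delta_S\mathbf 1_{i\in S}$ also sum to
$1$. Therefore
\begin{equation}\label{eq:two}
\sum_{S}\nu_S\psi_i(\omega_S)-\sum_{S\ni i}\delta_S\psi_i(\omega_S)
=\sum_S\big(\nu_S-\delta_S\mathbf 1_{i\in S}\big)
\big(\psi_i(\omega_S)-\psi_i(\omega^*)\big)\ \ge\ 0 .
\end{equation}
Indeed, both factors are nonnegative if $\omega_S<\omega^*$, and both are
nonpositive if $\omega_S>\omega^*$. Averaging (\ref{eq:one}) with the weights
$\nu_S$ and using (\ref{eq:two}) gives
\begin{equation}\label{eq:three}
W_\K\ \ge\ \sum_S\delta_SW_S+\sum_S(\delta_S-\nu_S)c_S\ \ge\ \sum_S\delta_SW_S .
\end{equation}
This concludes the proof.

\section{Proof of Theorem \ref{th:inner}}\label{app:strict}

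\emph{Step 1: the case of equality.} Let $\mu\in\Delta(\K)$, and suppose that
$\sum_S\delta_SW_S=W_\K$ for some balanced family. We show that $\mu$ is positive
and that $\ip{\mu}{u(m)}_\K=W_\K$.

Keep the notation of App.~\ref{app:bal}. Equality in (\ref{eq:three}) has three
consequences:
\begin{itemize}
\item (\ref{eq:one}) is an equality whenever $\nu_S>0$, for every choice of the
favorites;
\item every term on the right of (\ref{eq:two}) is zero;
\item $c_S=0$ whenever $\nu_S<\delta_S$.
\end{itemize}
Let $\omega_1=\min_S\omega_S$ and $\B_1=\{S\in\B:\omega_S=\omega_1\}$, so that
$\nu_S>0$ on $\B_1$. Take any $S\in\B_1$ and any $j\notin S$.

First, $m_j$ is the only favorite of $j$ at level $\omega_1$. Otherwise we could
choose $d^S$ with $\omega(d^S)<\omega_1$. By (H2) we have $W_\K>0$, so
$U_i(d_i^S,\omega_1)>0$ for some $i$. Since
$\sigma^2\le\omega(d^S)-d_i^S<\omega_1-d_i^S$, (H3) would make the second
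inequality in (\ref{eq:one}) strict.

In particular $0$ is not a favorite of $j$. Hence $\psi_j(\omega_1)>0$ and
$\mu_j>0$.

Next, $\psi_j(\omega)<\psi_j(\omega_1)$ for every $\omega>\omega_1$. This is clear
if $\psi_j(\omega)\le0$. Otherwise let $x$ be a favorite at level $\omega$. Since
$\omega_1\ge\sigma^2+m_j$, we have $\sigma^2\le\omega_1-x<\omega-x$, and (H3)
gives $\psi_j(\omega)<U_j(x,\omega_1)\le\psi_j(\omega_1)$.

Now use (\ref{eq:two}) for player $j$. The term of $S$ would be positive if
$\omega^*>\omega_1$, so $\omega^*=\omega_1$. The term of any $S'\ni j$ with
$\omega_{S'}>\omega_1$ would then be positive, so every coalition of $\B$ that
contains $j$ lies in $\B_1$. The weight of $\B_1$ is thus at least
$1+\delta_S>1$.

It follows that $\theta<1$, so $c_S=0$ on $\B_1$. It also follows that every
player is an outsider of some coalition in $\B_1$. So every player $i$ has
$\mu_i>0$ and has $m_i$ as his only favorite at level $\omega_1$. As $c_S=0$, the
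members of $S$ play favorites as well. Hence $d^S=m$, and equality in
(\ref{eq:one}) reads $\ip{\mu}{u(m)}_\K=W_\K$.

\emph{Step 2: alternative (a).} Suppose that $\ip{\mu}{u(m)}_\K=W_\K(\mu)$ for
some positive $\mu$. By (H1), no outsider of $S$ is worse off at $(a_S,m_{-S})$
than at $m$. Therefore
\[
\ip{\mu}{u(a_S,m_{-S})}_S\le W_\K(\mu)-\ip{\mu}{u(m)}_{\K\setminus S}
=\ip{\mu}{u(m)}_S ,
\]
which is (a).

\emph{Step 3: a uniform slack.} Suppose now that there is no such $\mu$. Let
$s(\mu)$ be the largest $s$ for which some $x\in\R^K$ satisfies
\begin{equation}\label{eq:slack}
\sum_{i\in\K}x_i=W_\K(\mu),\qquad
\sum_{i\in S}x_i\ge W_S(\mu)+s\quad\text{for all proper }S .
\end{equation}
By linear programming duality,
\[
s(\mu)=\min_\delta\frac{W_\K(\mu)-\sum_S\delta_SW_S(\mu)}{\sum_S\delta_S},
\]
where $\delta$ ranges over the compact polytope of balanced weights. This
function of $\mu$ is continuous. By (\ref{eq:three}) and Step 1, it is positive
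on all of $\Delta(\K)$. Let $s_0>0$ be its minimum.

\emph{Step 4: removing the transfers.} We use a fixed point on the weights, as in
\cite{Sh69,Qin}. Let $Z(\mu)$ be the set of vectors $z=(x_i-\mu_iv_i)_{i\in\K}$,
where $x$ satisfies (\ref{eq:slack}) with $s=s_0$ and $v$ maximizes
$\ip{\mu}{\cdot}_\K$ over $F$. By (H2), $W_{\{i\}}(\mu)\ge0$, so $x_i\ge s_0$.
The correspondence $Z$ has nonempty convex values and a closed graph, and it is
bounded. Every $z\in Z(\mu)$ has $\sum_iz_i=0$.

Apply Kakutani's theorem to the correspondence
\[
(\mu,z)\mapsto\Big(\arg\max_{\mu'\in\Delta(\K)}\ip{\mu'}{z}_\K\Big)\times Z(\mu).
\]
At a fixed point, $z_i=\max_jz_j$ if $\mu_i>0$, and $z_i=x_i>0$ if $\mu_i=0$. If
some $\mu_i$ were zero, all coordinates of $z$ would be positive, which is
impossible. So $\mu$ is positive, the coordinates of $z$ are equal, and $z=0$.
Then $\mu_iv_i=x_i$ for all $i$, and (\ref{eq:slack}) puts $v$ in the strict inner
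core.

\section{Proof of Theorems \ref{th:main} and \ref{th:char}}\label{app:rg}

Put $\rho=1-\lambda$.

\emph{Theorem~\ref{th:char}(i).} Consider a pure strong equilibrium with path
$(a(t))_{t\ge1}$ and utility vector $v$, and fix $S$. The expected utility
vectors that $S$ can obtain by deviating form a convex subset of $\R^S$, because
the members can randomize jointly. This set misses the open orthant of vectors
strictly above $v_S$. By separation, there is $\mu^S\in\Delta(S)$ such that no
deviation gives a weighted utility above $\ip{\mu^S}{v}_S$.

By repeating a profile that attains $W_S(\mu^S)$, the coalition obtains at least
that amount, by (H1). So $\ip{\mu^S}{v}_S\ge W_S(\mu^S)$. The coalition can also
reallocate at a single stage $t$ and otherwise follow the path. The outsiders
then see the same signals and follow the path too. So (S1) holds at each $a(t)$.

Finally, a countable convex combination of points of $\R^K$ is a convex
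combination of finitely many of them. Hence $v=u(\pi)$ for a lottery $\pi$
supported on finitely many $a(t)$, and $\pi$ is stable.

\emph{Theorem~\ref{th:char}(ii): the schedule.} Let $v=u(\pi)$, and let
$a^1,\dots,a^n$ be the support of $\pi$. We use a greedy schedule, in the spirit
of \cite{So,FM91}. It only needs $\lambda\le\pi_{\min}/2$. Start with
$w(1)=\pi\in\R^n$. At stage $t$, pick an index $k$ that maximizes
$w_k(t)-\pi_k$. Set $a(t)=a^k$ and $w(t+1)=(w(t)-\lambda e_k)/\rho$, where $e_k$
is the $k$-th unit vector.

The coordinates of $w(t)$ sum to $1$. We claim that
$w_j(t)\ge\pi_j-\lambda/\rho\ge0$ for all $j$ and $t$. Indeed, a nonnegative
coordinate that is not picked does not decrease. The picked one satisfies
$w_k(t)\ge\pi_k$, so $w_k(t+1)\ge\pi_k-\lambda/\rho$.

It follows that $\|w(t)-\pi\|_1\le2n\lambda/\rho\le4n\lambda$. The vectors
$v(t)=\sum_kw_k(t)u(a^k)$ are bounded and satisfy
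$v(t)=\lambda u(a(t))+\rho v(t+1)$. So they are the continuation utilities of the
schedule, and
\begin{equation}\label{eq:sched}
v(1)=v,\qquad |v_i(t)-v_i|\le4n\bar u\lambda\quad\text{for all }i,t .
\end{equation}

\emph{The strategies.} The public states are $C_1,C_2,\dots$ and
$P_1,\dots,P_L$, and play starts in $C_1$.
\begin{itemize}
\item In $C_t$, play $a(t)$. If the signal is $\omega(a(t))$, move to $C_{t+1}$.
\item In $P_\ell$, play $m$. If the signal is $\omega(m)$, move to $P_{\ell-1}$,
where $P_0=C_1$.
\item After any other signal, move to $P_L$.
\end{itemize}

\emph{Proper coalitions.} Fix a proper $S$. Write $W=W_S(\mu^S)$,
$y=\ip{\mu^S}{v}_S$ and $y_m=\ip{\mu^S}{u(m)}_S$, so that
$y_m\le W\le y-\gamma$. The weighted utility of $S$ under the strategies is
\[
V(C_t)=\ip{\mu^S}{v(t)}_S,\qquad V(P_\ell)=y-(1-\rho^\ell)(y-y_m).
\]
With this objective, $S$ is a single decision maker in a discounted control
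problem with bounded rewards. It is thus enough to rule out one-stage deviations
in every state. Since $\gamma\le2\bar u$, (\ref{eq:lam}) gives $L\lambda\le1$, so
$L\lambda/2\le1-\rho^L\le L\lambda$. Also $\rho\ge1/2$.

In $P_\ell$, any deviation lowers the signal, so it yields at most
$\lambda W+\rho V(P_L)$. We have
\[
V(P_L)\ge y-2\bar uL\lambda\ge y-\gamma\ge W .
\]
The deviation therefore yields at most $V(P_L)\le V(P_\ell)$.

In $C_t$, a reallocation does not change the next state, and it brings no gain by
(S1). Any other deviation yields at most
\[
\lambda\bar u+\rho V(P_L)\le y+2\bar u\lambda-\rho(1-\rho^L)\gamma
\le y+2\bar u\lambda-\frac{L\lambda\gamma}4\le y-4n\bar u\lambda .
\]
By (\ref{eq:sched}) this is at most $V(C_t)$. So in no state can $S$ raise its
weighted utility, and hence it cannot benefit all its members.

\emph{The coalition $\K$.} By (S2), every profile in the support of $\pi$
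maximizes $\ip{\mu^\K}{u}_\K$. So $\K$ cannot raise this weighted sum in any state
$C_t$. In $P_\ell$ it can raise it by at most $2\bar uL\lambda$.

\emph{Theorem~\ref{th:main}.} Apply Theorem~\ref{th:inner}. In case (a), let
everybody play $m$ after every history. No coalition can raise its
$\mu$-weighted utility at any stage, so the theorem holds for every $\lambda$.

In case (b), let $v=u(\pi)$ be in the strict inner core, with weights $\mu$. Every
profile in the support of $\pi$ maximizes $\ip{\mu}{u}_\K$. A reallocation within
$S$ leaves the outsiders' utilities unchanged, so it cannot increase
$\ip{\mu}{u}_S$. Hence $\pi$ is strictly stable, with $\mu^S$ proportional to the
restriction of $\mu$ to $S$. Theorem~\ref{th:char}(ii) applies.

\section{Proof of Theorem \ref{th:own}}\label{app:own}

Let $v=u(\pi)$ be in the strict inner core, with weights $\mu\in\Delta(\K)$. Let
$\gamma>0$ be the minimum of $\ip{\mu}{v}_S-W_S(\mu)$ over proper $S$. Define
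$n$, $\pi_{\min}$, $\bar u$ and $\rho$ as before, and assume
\[
\lambda\le\min\Big\{\frac{\pi_{\min}}2,\ \frac{\gamma}{(16n+8)K\bar u}\Big\}.
\]
Take the schedule $(a(t))$ of App.~\ref{app:rg}. Player $i$ follows it until his
utility at some stage $t$ is below $u_i(a(t))$. From the next stage on, he plays
$m_i$ forever. If nobody deviates, the utility vector is $v$.

Fix $S$ and any play in which the outsiders follow these strategies. Let $Q_t$
consist of $S$ and of the outsiders who have not switched before stage $t$. Call
$t$ \emph{critical} if $Q_{t+1}\ne Q_t$. Fewer than $K$ stages are critical. Let
$G_t$ be the $\mu$-weighted utility of $S$ at stage $t$ minus
$\ip{\mu}{u(a(t))}_S$.

The players outside $Q_t$ use $m$, so the weighted utility of $Q_t$ is at most
$W_{Q_t}(\mu)$. If $t$ is not critical, each player in $Q_t\setminus S$ gets at
least his scheduled utility. In all cases $G_t\le2\bar u$. Therefore
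\begin{equation}\label{eq:gain}
G_t\le W_{Q_t}(\mu)-\ip{\mu}{u(a(t))}_{Q_t}
+4\bar u\,\mathbf 1_{\{t\text{ critical}\}} .
\end{equation}
While $Q_t=\K$, the first two terms cancel. So $S$ gains nothing if no stage is
critical.

Otherwise let $t_1$ be the first critical stage. For $t>t_1$ the set $Q_t$ is
proper, and the first two terms of (\ref{eq:gain}) add up to at most
$-\gamma+\ip{\mu}{v-u(a(t))}_{Q_t}$. The stages after $t_1$ split into at most $K$
intervals on which $Q_t$ is constant. On such an interval $[r,s)$, where $s$ may
be infinite,
\[
\sum_{r\le t<s}\lambda\rho^{t-1}\big(u(a(t))-v\big)
=\rho^{r-1}\big(v(r)-v\big)-\rho^{s-1}\big(v(s)-v\big).
\]
By (\ref{eq:sched}), each coordinate of this vector is at most
$8n\bar u\lambda\rho^{t_1-1}$ in absolute value. Hence
\[
\sum_{t\ge1}\lambda\rho^{t-1}G_t\le
\rho^{t_1-1}\big[4K\bar u\lambda+8nK\bar u\lambda-\rho\gamma\big]\le0 .
\]
This holds for every play, so the strategies form a strong equilibrium. The last
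sentence of the theorem follows from Theorem~\ref{th:inner}, since in case (a)
repeating $m$ requires no observation.

\section{Proof of Theorem \ref{th:fad}}\label{app:fad}

Let $\kappa_i=\sup_{x>0}f_i(x)/x$, which is finite, and put
$Y(\eta)=\max_iR_i\kappa_i\eta_i/\sigma^2$. Then $0\le u_i\le Y(\eta)$, and
$\overline Y=\E Y$ is finite. So $\overline F$ is compact and $\overline W_S$ is
continuous. For $\mu\ge0$, the maximum of $\ip{\mu}{\cdot}_\K$ over $\overline F$
is $\overline W_\K(\mu)$. To see this, let the policy choose, for each $\eta$, the
first nearly optimal profile in a countable dense set.

\emph{Nonemptiness.} For each $\eta$ the game satisfies (H1)--(H3). Taking
expectations in (\ref{eq:three}) gives
$\sum_S\delta_S\overline W_S(\mu)\le\overline W_\K(\mu)$. Suppose that equality
holds for some $\mu\in\Delta(\K)$ and some balanced family. Then it holds for
almost every $\eta$. By Steps 1 and 2 of App.~\ref{app:strict}, $\mu$ is positive
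and the expected utility of full power is in the averaged inner core. If equality
never holds, Steps 3 and 4 apply verbatim to $\overline W_S$ and $\overline F$.

\emph{One frame.} Let $v$ be in the averaged inner core, with weights
$\mu\in\Delta(\K)$, and fix $\zeta\in(0,1)$. Choose policies $p^1,\dots,p^r$, with
repetitions allowed, whose expected utility vectors $y^1,\dots,y^r$ have an
average within $\zeta$ of $v$ in each coordinate. Choose a multiple $q$ of $r$
with $q\ge Kr\overline Y/\zeta$.

A \emph{frame} consists of $q$ \emph{segments} of $N$ blocks each. The segments
use the policies $p^1,\dots,p^r$ cyclically. Consider the finitely many integrable
functions $u_i(p^k(\eta);\eta)$, $W_Q(\mu;\eta)$ and $Y(\eta)$, for all $i$, $k$
and coalitions $Q$. Let $e_\ell$ be the largest distance between the average of
one of them over segment $\ell$ and its expectation. By the mean ergodic theorem,
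we can choose $N$ such that $\E e_\ell\le\zeta^2/q$. By stationarity, this holds
wherever the frame starts.

In the $j$-th pilot symbol, only transmitter $j$ sends, at a fixed known power.
From the public signals everybody computes a vector $\hat\eta$, which equals
$\eta$ if nobody deviates. In a segment that uses $p^k$, transmitter $i$ plays
$p_i^k(\hat\eta)$, or $0$ if some coordinate of $\hat\eta$ is zero. He can compute
his own utility from $\eta_i$, $p_i$ and $\omega$. If its average over the segment
is below $y_i^k-\zeta$, he \emph{switches}: he plays $P_i^{\max}$ in all the
remaining data stages of the frame. Each frame starts afresh.

\emph{Upper bound.} Fix $S$ and any behavior of its members. Let $Q_\ell$ consist
of $S$ and of the outsiders who have not switched before segment $\ell$. Call the
segment critical if an outsider switches at its end. Let $X_\ell$ be the average
$\mu$-weighted utility of $S$ over the segment. Always
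$X_\ell\le\overline Y+e_\ell$.

Suppose that segment $\ell$ is not critical and uses $p^k$. In each block the
weighted utility of $Q_\ell$ is at most $W_{Q_\ell}(\mu;\eta(t))$, and the players
in $Q_\ell\setminus S$ pass their tests. Thus
\begin{align*}
X_\ell&\le\overline W_{Q_\ell}(\mu)+e_\ell-\ip{\mu}{y^k}_{Q_\ell\setminus S}+\zeta\\
&\le\ip{\mu}{v}_S+\ip{\mu}{v-y^k}_{Q_\ell\setminus S}+\zeta+e_\ell .
\end{align*}
Split the frame into cycles of $r$ segments. At most $K$ cycles contain a critical
segment. In each other cycle $Q_\ell$ is constant, so the second term above
averages to at most $\zeta$. Consequently, for every realization of the gains,
\[
\frac1q\sum_\ell X_\ell\le\ip{\mu}{v}_S+2\zeta+\frac{Kr\overline Y}q
+\frac1q\sum_\ell e_\ell .
\]
The expectation of the right side is at most $\ip{\mu}{v}_S+4\zeta$. No assumption
was made on what $S$ knows or on what it sends in the pilots.

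\emph{Lower bound.} Suppose that nobody deviates. By Markov's inequality, all the
$e_\ell$ of the frame are at most $\zeta$ with probability at least $1-\zeta$. On
this event nobody switches, and the average utility of $i$ is at least
$v_i-2\zeta$. Utilities are nonnegative, so its expectation is at least
$v_i-(2+\overline Y)\zeta$.

\emph{Concatenation.} Let $T_h$ be the length of the frame built for
$\zeta=1/h$. For $h=2,3,\dots$, repeat this frame at least once, and until the
total elapsed time is at least $hT_{h+1}$. Then move on to $h+1$. At time $T$, the
unfinished frame has length $o(T)$, and it contributes $o(T)$ to expected total
utilities.

Hence, as $T\to\infty$, the expected weighted utility of any $S$ in the FRG is at
most $\ip{\mu}{v}_S+o(1)$, uniformly over deviations. Without deviations, player
$i$ obtains at least $v_i-o(1)$. By the upper bound for $S=\{i\}$, he also obtains
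at most $v_i+o(1)$. The weights are positive, so the claim for the FRG follows.

The utility in the DRG is the average of the $T$-stage utilities with the weights
$\lambda^2T(1-\lambda)^{T-1}$. As $\lambda\to0$, these weights concentrate on
large $T$. This gives the claim for the DRG.

\section{Proof of Propositions \ref{prop:limits} and \ref{prop:tdma}}\label{app:ex}

\emph{Proposition~\ref{prop:limits}(i).} Read indices modulo $3$. Let $u_i=0$ if
$a_i=0$, and $u_i=2$ if $a_i=1$. If $a_i=2$, let
\[
u_i=\begin{cases}4&\text{if }a_{i-1}=0,\\
3&\text{if }a_{i-1}>0\text{ and }a_{i+1}\le1,\\
2&\text{otherwise.}\end{cases}
\]
Each $u_i$ is nonincreasing in the actions of the others. The sum of the utilities
is at most $7$. Indeed, if some player is inactive, he gets $0$ and at most one of
the others gets $4$. If all are active, nobody gets $4$ and at most one gets $3$.

Let $v$ be the utility vector of an $\varepsilon$-strong equilibrium with
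$\varepsilon<1/20$. Each player can secure $2$, so $v_j\ge2-\varepsilon$ for all
$j$. Since $\sum_i(2v_i+3v_{i+1})\le35$, some $i$ has $2v_i+3v_{i+1}\le35/3$. Then
$v_i\le17/6+3\varepsilon/2<3-1/20$.

The pair $(i,i+1)$ secures the utilities $(0,4)$ by playing $(0,2)$, and $(3,2)$ by
playing $(2,1)$. A lottery between the two secures any $(x,y)$ with $2x+3y=12$ and
$0\le x\le3$. Take $x=v_i+1/20$. Then $3(y-v_{i+1})\ge1/3-1/10$, so both members
gain at least $1/20$. This is a contradiction.

\emph{An inequality for $f_i(x)=e^{-c/x}$ with $c\ge1$.} Use the normalization of
Sec.~\ref{sec:num}, which does not affect exact equilibria. Let the outsiders of
$S$ play $m$, and put $I=\sigma^2+\sum_{j\notin S}m_j$. For an active $i\in S$, put
$r_i=a_i/\sum_{j\in S}a_j$. Since $e^{-cz}<1/(1+z)$ for $z>0$,
\[
u_i=\varphi_i(a_i,I)\,e^{-c(1/r_i-1)}\le r_i\,b_i(S),
\]
and the inequality is strict if $r_i<1$. Hence
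\begin{equation}\label{eq:share}
\sum_{i\in S}\frac{u_i}{b_i(S)}\le1,\qquad
W_S(\mu)=\max_{i\in S}\mu_ib_i(S).
\end{equation}
For $S=\K$ we have $b_i(\K)=1$, so $\sum_iu_i\le1$. Equality holds only at the
\emph{solo} profiles, in which one user plays $c\sigma^2$ and the others are
silent. The set $F$ is the simplex $\{v\ge0:\sum_iv_i\le1\}$.

\emph{Proposition~\ref{prop:limits}(ii).} Suppose that a pure strategy profile is
a strong equilibrium after every history. All continuation utilities then sum to
$1$, since otherwise a lottery over solo profiles would benefit everybody. So a
solo profile is prescribed after every history. A user who always plays
$c\sigma^2$ thus faces $I\le(1+c)\sigma^2$ at each stage, and earns at least
$e^{-c}$. It follows that $Ke^{-c}\le1$, contrary to the assumption.

\emph{Proposition~\ref{prop:tdma}.} Let $\pi$ be stable and $v=u(\pi)$. By (S2) for
singletons, $v_i\ge b_i(\{i\})>0$ for all $i$. By (S2) for $\K$ and
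(\ref{eq:share}), $\ip{\mu^\K}{v}_\K\ge\max_i\mu_i^\K$. Since $\sum_iv_i\le1$, this
forces $\mu^\K$ to be uniform and $\sum_iv_i=1$. The support of $\pi$ therefore
consists of all $K$ solo profiles.

For $i,j\in S$, handing the slot of $i$ to $j$ is a reallocation. So (S1) gives
$\mu_j^S\le\mu_i^S$, and $\mu^S$ is uniform on $S$. Then (S2) says that
$v\in\mathcal P$. With Theorem~\ref{th:char}(i), this proves the inclusion.

The profile $m$ is not solo, so alternative (a) of Theorem~\ref{th:inner} fails and
the strict inner core is nonempty. Its weights are uniform, by the argument just
given for $\mu^\K$. So it consists of the points of $\mathcal P$ at which all the
constraints of proper coalitions are strict. As $\mathcal P$ is convex, these
points are dense in it. By App.~\ref{app:rg}, each of them is a strong equilibrium
utility for all small $\lambda$. Since $\mathcal P$ is compact, finitely many of
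them approximate it to any given accuracy. This proves the convergence.

\begin{thebibliography}{99}

\bibitem{GM} D.~J. Goodman and N.~B. Mandayam, ``Power control for wireless
data,'' \emph{IEEE Personal Commun.}, vol.~7, pp.~48--54, 2000.

\bibitem{LL} M.~Le Treust and S.~Lasaulce, ``A repeated game formulation of
energy-efficient decentralized power control,'' \emph{IEEE Trans. Wireless
Commun.}, vol.~9, pp.~2860--2869, 2010; arXiv:1007.5004.

\bibitem{LLD} M.~Le Treust, S.~Lasaulce, and M.~Debbah, ``Implicit cooperation in
distributed energy-efficient networks,'' arXiv:1210.6398.

\bibitem{MLLK} F.~M\'eriaux, M.~Le Treust, S.~Lasaulce, and M.~Kieffer, ``A
stochastic game formulation of energy-efficient power control: Equilibrium
utilities and practical strategies,'' arXiv:1107.4258.

\bibitem{Au59} R.~J. Aumann, ``Acceptable points in general cooperative
$n$-person games,'' in \emph{Contributions to the Theory of Games IV}. Princeton
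Univ. Press, 1959.

\bibitem{Ru} A.~Rubinstein, ``Strong perfect equilibrium in supergames,''
\emph{Int. J. Game Theory}, vol.~9, 1980.

\bibitem{Ho} M.~Hornia\v{c}ek, ``The approximation of a strong perfect equilibrium
in a discounted supergame,'' \emph{J. Math. Econ.}, vol.~25, 1996.

\bibitem{AL} S.~N. Ali and C.~Liu, ``Coalitions in repeated games,''
arXiv:1906.00280, version of April 2026.

\bibitem{Au61} R.~J. Aumann, ``The core of a cooperative game without side
payments,'' \emph{Trans. Amer. Math. Soc.}, vol.~98, 1961.

\bibitem{Sc} H.~E. Scarf, ``On the existence of a cooperative solution for a
general class of $N$-person games,'' \emph{J. Econ. Theory}, vol.~3, 1971.

\bibitem{Zh} J.~Zhao, ``A $\beta$-core existence result and its application to
oligopoly markets,'' \emph{Games Econ. Behav.}, vol.~27, 1999.

\bibitem{NPT} H.~Norde, K.~H. Pham Do, and S.~Tijs, ``Oligopoly games with and
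without transferable technologies,'' \emph{Math. Social Sci.}, vol.~43, 2002.

\bibitem{LA} R.~J. La and V.~Anantharam, ``A game-theoretic look at the Gaussian
multiaccess channel,'' in \emph{Advances in Network Information Theory}, DIMACS
Series, vol.~66, 2004.

\bibitem{Ma} T.~Masuzawa, ``Punishment strategies make the $\alpha$-coalitional
game ordinally convex and balanced,'' \emph{Int. J. Game Theory}, vol.~32, 2003.

\bibitem{Qin} C.-Z. Qin, ``The inner core of an $N$-person game,'' \emph{Games
Econ. Behav.}, vol.~6, 1994.

\bibitem{Ch} P.~Champsaur, ``How to share the cost of a public good?'' \emph{Int.
J. Game Theory}, vol.~4, 1975.

\bibitem{FM86} D.~Fudenberg and E.~Maskin, ``The folk theorem in repeated games
with discounting or with incomplete information,'' \emph{Econometrica}, vol.~54,
1986.

\bibitem{Ra} R.~Radner, ``Repeated principal-agent games with discounting,''
\emph{Econometrica}, vol.~53, 1985.

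\bibitem{CLRT} E.~Cs\'oka, H.~Liu, A.~Rodivilov, and A.~Teytelboym, ``A
collusion-proof efficient dynamic mechanism,'' working paper.

\bibitem{Bo} O.~N. Bondareva, ``Some applications of linear programming methods to
the theory of cooperative games,'' \emph{Problemy Kibernetiki}, vol.~10, 1963.

\bibitem{Sh67} L.~S. Shapley, ``On balanced sets and cores,'' \emph{Naval Res.
Logist. Quart.}, vol.~14, 1967.

\bibitem{Sh69} L.~S. Shapley, ``Utility comparison and the theory of games,'' in
\emph{La D\'ecision}. Paris: CNRS, 1969.

\bibitem{So} S.~Sorin, ``On repeated games with complete information,''
\emph{Math. Oper. Res.}, vol.~11, 1986.

\bibitem{FM91} D.~Fudenberg and E.~Maskin, ``On the dispensability of public
randomization in discounted repeated games,'' \emph{J. Econ. Theory}, vol.~53,
1991.

\end{thebibliography}

\end{document}
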